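# Least Well-supported Models of Finite 4QL Programs: a Short Proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *4QL is a four-valued query language whose rules admit negation in both heads and bodies. Its fundamental theorem, stated by Małuszyński and Szałas [MS10], says that a finite set of ground rules has exactly one well-supported model, and that a three-phase algorithm finds it. Both assertions are false as printed: there can be several such models, and the algorithm can miss all of them. Keeping the original definition of well-supportedness, we:*

- *prove, by a short argument about one monotonic operator, that every finite set of ground 4QL rules has a least well-supported model, computable in quadratic time*
- *show that the original algorithm returns this model whenever it returns a well-supported model at all*
- *deduce that layered 4QL, interpreted by least well-supported models, has* PTIME *data complexity and captures* PTIME *on ordered databases.*

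## 1. Introduction and Preliminaries

This paper concerns the semantics of 4QL, a rule language outlined in [MS11] and studied in [MS10]. A literal of 4QL is true, false, inconsistent or unknown; these values are written $\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u$. A rule with an inconsistent body makes its head inconsistent, but one true disjunct suffices to make a body true. A conclusion may therefore lose its support as a computation proceeds, and must not then stay true on the strength of a circular argument. Well-supported models exclude such circularity.

The main result of [MS10], Theorem 28 together with Theorem 15, asserts that the algorithm given there computes the unique well-supported model of any finite set of ground rules. This cannot be proved as it stands. Example 5 below refutes uniqueness, and Example 12 refutes the correctness of the algorithm. We prove it with two corrections:

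- "unique" becomes "least with respect to inclusion"
- the three phases become the iteration of a single operator.

The class of programs and the definition of well-supportedness are unchanged. Whenever a program has only one well-supported model, or the original algorithm succeeds on it, we obtain that same model.

The idea is to add literals for two reasons only. We add the head of a rule once all literals of one of its disjuncts are present. We add the negation of a present literal once that literal has no derivation free of contradicted literals. Both reasons persist as the set grows, so the process has a least fixpoint. Listing the true literals in order of derivation, and then the inconsistent ones in order of arrival, shows that the fixpoint is well-supported. This takes three short lemmas and one theorem, in place of the eight lemmas, two propositions and two theorems in Sections 4–5 of [MS10].

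Section 2 reviews earlier work and Section 3 recalls the language. Sections 4 and 5.1 contain the whole proof of the main theorem, and Section 5.2 examines the original algorithm. Sections 6 and 7 treat layered programs and their complexity. Section 8 sums up.

## 2. Related Work

The definition of well-supported models and the algorithm were revised in [MS13]. A later account [Sza19] gives a definition based on loops that includes a minimality requirement. Its algorithm repeatedly generates conclusions, retracts those resting on defeated premises, and corrects the result. Thus both minimality and repeated recomputation have been used for 4QL before. For proofs, [Sza19] refers to [MS10, MS13]. A language with graded truth values is developed in [DDS18], with proofs in a separate report.

We have not had access to the proofs of [MS13] or of that report, so our comparison is with [MS10] and with the construction described in [Sza19]. In contrast to the latter, ours has no retraction or correction phase. Our counterexamples concern the arXiv text of [MS10], whose numbering we use. We do not claim that the later definitions are equivalent to the one studied here.

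Our tools are classical. Well-supportedness, and the use of derivation stages to establish it, are due to Fages [Fag94]. The operator $C$ below is the immediate consequence operator of [vEK76], with negative literals treated as atoms. The operator $D$ is the Gelfond–Lifschitz operator [GL88] of the semi-normal form of the program, as used in the paraconsistent well-founded semantics [ADP95]. Phase 2 of [MS10] amounts to one application of it. Obtaining a monotonic operator from an antimonotonic one is the idea behind the alternating fixpoint [VG93], and $X-D(X)$ plays the part of an unfounded set [VRS91]. Our contribution is their combination in the operator $F$, and the proof that its least fixpoint satisfies the definition of [MS10].

## 3. Syntax and Semantics of 4QL

We restate the definitions of [MS10] in the notation of sets.

### 3.1. *Syntax*

A literal is a ground atom or its negation, and $\neg\neg\ell$ is identified with $\ell$. For a set $X$ of literals, put

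$$\neg X \stackrel{\text{def}}{=} \{\neg\ell\mid \ell\in X\},\qquad X^{\mathfrak t}\stackrel{\text{def}}{=}X-\neg X.$$

DEFINITION 1. — *A* rule *is an expression*

$$\ell \text{ :– } \beta_1\vee\dots\vee\beta_m \qquad (m\ge 1).$$

*The literal $\ell$ is its* head *and the disjunction is its* body. *Each* component *$\beta_j$ is a finite set of literals, read as a conjunction. A* fact *is a rule whose only component is empty.*

As in [MS10], $S$ always denotes a finite set of rules with at most one rule for each head. The rule with head $\ell$ is denoted by $rule(\ell)$, and a condition on $rule(\ell)$ includes its existence. The set $B$ consists of the literals occurring in $S$ and their negations.

REMARK 2. — A rule with variables abbreviates its ground instances over the constants of the program and the database. Instances with the same head are joined into one rule by $\vee$. □

### 3.2. *The Underlying Logic*

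An *interpretation* is a set $\mathcal I$ of literals. The value $\mathcal I(\ell)$ is $\mathfrak t$, $\mathfrak f$, $\mathfrak i$ or $\mathfrak u$ according as $\mathcal I$ contains only $\ell$, only $\neg\ell$, both, or neither. Thus $\mathcal I^{\mathfrak t}$ is the set of true literals.

Conjunction and disjunction are minimum and maximum in the order $\mathfrak f<\mathfrak u<\mathfrak i<\mathfrak t$, and the empty conjunction is $\mathfrak t$. An implication $x\to y$ is $\mathfrak t$ exactly in the following cases:

- $x\in\{\mathfrak f,\mathfrak u\}$
- $x=y=\mathfrak i$
- $x=\mathfrak t$ and $y\in\{\mathfrak i,\mathfrak t\}$.

### 3.3. *Declarative Semantics*

DEFINITION 3. — *An interpretation is a* model *of $S$ if, for every rule of $S$, the implication from its body to its head has the value $\mathfrak t$.*

Consider the monotonic operator

$$C(X)\stackrel{\text{def}}{=}\{\ell\mid \text{some component of } rule(\ell) \text{ is contained in } X\}.$$

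The body of $rule(\ell)$ is $\mathfrak i$ or $\mathfrak t$ in $\mathcal I$ iff $\ell\in C(\mathcal I)$, and it is $\mathfrak t$ iff $\ell\in C(\mathcal I^{\mathfrak t})$. Hence $\mathcal I$ is a model iff

$$C(\mathcal I)\subseteq \mathcal I\quad\text{and}\quad C(\mathcal I)\cap\mathcal I^{\mathfrak t}\subseteq C(\mathcal I^{\mathfrak t}). \tag{1}$$

The second inclusion forbids a true head with an inconsistent body.

The next definition combines Definitions 8 and 9 of [MS10]. We write $\beta\prec\ell$ when all literals of $\beta$ precede $\ell$.

DEFINITION 4. — *A model $\mathcal I$ is* well-supported *if, for some strict partial order $\prec$ on $\mathcal I$, each true literal $\ell$ satisfies* (W1) *and each inconsistent literal $\ell$ satisfies* (W1) *or* (W2):

- (W1) *$rule(\ell)$ has a component $\beta$ with $\mathcal I(\beta)=\mathfrak t$ and $\beta\prec\ell$*
- (W2) *for some $h\in\{\ell,\neg\ell\}$, the body of $rule(h)$ has the value $\mathfrak i$ and has a component $\beta$ with $\mathcal I(\beta)=\mathfrak i$ and $\beta\prec h$.*

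A well-supported model is contained in $B$, so it is finite. It need not be unique.

EXAMPLE 5. — The single rule $p \text{ :– } \neg p$ has the well-supported model $\emptyset$. The model $\{p,\neg p\}$ is well-supported too: with $\neg p\prec p$, both literals satisfy (W2) for $h=p$. This refutes Theorem 15 of [MS10]. The gap is in the last step of Lemma 14 there, which establishes that $h$ belongs to the second model but concludes that $\ell$ does.

Requiring $\beta\prec\ell$ in (W2) would not restore uniqueness. Consider

$$a.\qquad \neg a.\qquad b.\qquad p\text{ :– }a\vee b.\qquad \neg b\text{ :– }\neg p.$$

The model $\{a,\neg a,b,p\}$ is well-supported with $b\prec p$. So is the set of all six literals, with

$$a\prec\neg a\prec b\prec p\prec\neg p\prec\neg b.$$

Here the facts satisfy (W1). The literals $p,\neg p$ satisfy (W2) through the component $\{a\}$, and $\neg b$ satisfies it through $\{\neg p\}$. □

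## 4. Properties of Well-supported Models

DEFINITION 6. — *For a set $X$ of literals, let $D(X)$ be the least fixpoint of the monotonic map $Y\mapsto C(Y)-\neg X$, that is, the union of the stages*

$$D_0(X)=\emptyset,\qquad D_{k+1}(X)=C(D_k(X))-\neg X.$$

*Put*

$$F(X)\stackrel{\text{def}}{=}C(X)\cup\neg\big(X-D(X)\big).$$

*We call $X$* closed *if $F(X)\subseteq X$.*

Thus $D(X)$ consists of the literals derivable from facts without passing through a literal whose negation is in $X$. It satisfies

$$D(X)=C(D(X))-\neg X. \tag{2}$$

The inclusion $\neg(X-D(X))\subseteq X$ says that every member of $X$ outside $D(X)$ is inconsistent. Therefore

$$X\text{ is closed}\quad\text{iff}\quad C(X)\subseteq X\ \text{ and }\ X^{\mathfrak t}\subseteq D(X). \tag{3}$$

LEMMA 7. — *If $X\subseteq Y$, then $D(Y)\subseteq D(X)$ and $F(X)\subseteq F(Y)$.*

PROOF — By induction, $D_k(Y)\subseteq D_k(X)$ for all $k$. Hence $D(Y)\subseteq D(X)$ and $X-D(X)\subseteq Y-D(Y)$. Also $C(X)\subseteq C(Y)$. ■

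LEMMA 8. — *If $X$ is closed, then $X^{\mathfrak t}=D(X)$ and $X$ is a model of $S$.*

PROOF — Since $C(X)\subseteq X$, induction gives $D_k(X)\subseteq X-\neg X$ for all $k$. With (3) this yields $X^{\mathfrak t}=D(X)$. Then $X^{\mathfrak t}\subseteq C(X^{\mathfrak t})$ by (2), so (1) holds. ■

LEMMA 9. — *Every well-supported model $\mathcal I$ of $S$ is closed.*

PROOF — By (1) and (3), it suffices to show that each true literal $\ell$ is in $D(\mathcal I)$. We use induction on $\prec$. By (W1), some component of $rule(\ell)$ consists of true literals preceding $\ell$, and these lie in $D(\mathcal I)$ by the inductive hypothesis. Hence $\ell\in C(D(\mathcal I))-\neg\mathcal I=D(\mathcal I)$. ■

## 5. Computing the Least Well-supported Model

### 5.1. *The Algorithm and its Correctness*

The algorithm, given in Figure 1, iterates $F$. By Lemma 7 its stages form an increasing chain of subsets of $B$, so it stops.

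> – **Input:** a finite set $S$ of ground rules
>
> – **Output:** its least well-supported model $\mathcal M(S)$
>
> 1) put $M_0=\emptyset$
> 2) compute $M_{k+1}=F(M_k)$ for $k=0,1,\dots$ until $M_{k+1}=M_k$
> 3) return $\mathcal M(S)=M_k$.

**Figure 1.** *Iteration of the operator $F$.*

EXAMPLE 10. — Let $S$ consist of

$$a.\qquad\neg a.\qquad c.\qquad b\text{ :– }a.\qquad\neg c\text{ :– }\neg b.\qquad p\text{ :– }c\vee p.$$

The computation is as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $M_k-M_{k-1}$ | $a,\neg a,c$ | $b,p$ | $\neg b$ | $\neg c$ | $\neg p$ |
| $D(M_k)$ | $c,p$ | $c,p$ | $c,p$ | $\emptyset$ | $\emptyset$ |

Once $c$ is contradicted, $p$ has no uncontradicted derivation, so $\neg p$ is added. □

The following is our main theorem.

THEOREM 11. — *Let $S$ be a finite set of ground rules, at most one for each head. Then $\mathcal M(S)$ is a well-supported model of $S$ and is contained in every well-supported model of $S$. It can be computed in time $O(n^2)$, where $n$ is the length of $S$.*

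PROOF — Write $M=\mathcal M(S)$. This set is closed, so by Lemma 8 it is a model with $M^{\mathfrak t}=D(M)$. By Lemma 7 and induction, every closed set contains all $M_k$. By Lemma 9, every well-supported model therefore contains $M$.

To show that $M$ is well-supported, define the rank of $\ell\in M$ to be

$$\begin{cases}\big(0,\ \min\{k\mid\ell\in D_k(M)\}\big)&\text{if } M(\ell)=\mathfrak t,\\ \big(1,\ \min\{k\mid\ell\in M_k\}\big)&\text{if } M(\ell)=\mathfrak i.\end{cases}$$

Let $\ell'\prec\ell$ mean that the rank of $\ell'$ is lexicographically smaller than that of $\ell$. All truth values below are taken in $M$.

A true literal enters $D(M)$ through a component contained in the previous stage of $D(M)$. This component is true and precedes the literal, so (W1) holds.

Now let $\ell$ be inconsistent, and let $X$ be the last stage $M_k$ not containing it. Then $\ell\in F(X)$, and there are two cases.

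*The case when $\ell\in C(X)$.* If the body of $rule(\ell)$ is true, then (W1) holds, because all true literals precede $\ell$. Otherwise take a component $\beta\subseteq X$ of $rule(\ell)$. Since $\beta\subseteq M$, both $\beta$ and the body have the value $\mathfrak i$. Each literal of $\beta$ is either true, or inconsistent and added before $\ell$. So $\beta\prec\ell$, and (W2) holds with $h=\ell$.

*The case when $h=\neg\ell$ belongs to $X-D(X)$.* The inconsistent literal $h$ was added while its negation $\ell$ was absent. It was therefore added by $C$, and falls under the first case. Since $h\notin\neg X$ and $h\notin D(X)$, equation (2) and Lemma 7 give

$$h\notin C(D(X))\supseteq C(D(M))=C(M^{\mathfrak t}).$$

So the body of $rule(h)$ is not true, and the first case shows that $rule(h)$ witnesses (W2) for $h$. The same rule witnesses (W2) for $\ell$.

It remains to bound the time. The operator $F$ is evaluated at most $|B|+1=O(n)$ times. One pass through $S$ computes $C(X)$. With literals regarded as atoms, $D(X)$ is the least model of the Horn clauses $\ell\leftarrow\beta$, where $\beta$ is a component of $rule(\ell)$ and $\ell\notin\neg X$. The least model of a set of propositional definite Horn clauses is computable in linear time [DG84]. ■

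### 5.2. *The Original Algorithm*

In our notation, the algorithm in Figure 1 of [MS10] reads as follows.

1) Let $\mathcal I_0$ be the least fixpoint of $C$, and let $\mathcal I_1=\mathcal I_0\cap\neg\mathcal I_0$.
2) Let $\mathcal I_2=D(\mathcal I_1)$.
3) Start from $J=\mathcal I_1$. Repeatedly add to $J$ all pairs $\ell,\neg\ell$ such that $rule(\ell)$ has a component that is $\mathfrak i$ in $J$ and no component that is $\mathfrak t$ in $\mathcal I_2-J$. When $J$ no longer changes, return $\mathcal I^S=\mathcal I_2\cup J$.

It evaluates $D$ only once, and so can overlook support that becomes circular later.

EXAMPLE 12 (EXAMPLE 10 CONTINUED). — Here $\mathcal I_1=\{a,\neg a\}$ and $\mathcal I_2=\{c,p\}$. Phase 3 adds $b,\neg b$ and then $c,\neg c$. It then stops, since the component $\{p\}$ is true in $\mathcal I_2-J=\{p\}$. Thus

$$\mathcal I^S=\{a,\neg a,b,\neg b,c,\neg c,p\}.$$

The literal $p$ is true, and the only true component of its rule is $\{p\}$. Condition (W1) would require $p\prec p$. This refutes Theorem 28 of [MS10]. □

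PROPOSITION 13. — *For every $S$ as in Theorem 11, $\mathcal I^S\subseteq\mathcal M(S)$. Consequently, $\mathcal I^S$ is a well-supported model iff $\mathcal I^S=\mathcal M(S)$.*

PROOF — Let $M=\mathcal M(S)$. As $C(M)\subseteq M$, we have $\mathcal I_1,\mathcal I_2\subseteq\mathcal I_0\subseteq M$. Hence $M^{\mathfrak t}=D(M)\subseteq D(\mathcal I_1)=\mathcal I_2$.

Suppose that $J\subseteq M$ at some step of Phase 3. Since $J=\neg J$, it is disjoint from $M^{\mathfrak t}$, so $M^{\mathfrak t}\subseteq\mathcal I_2-J\subseteq M$. Every component true in $M$ is therefore true in $\mathcal I_2-J$. A rule applied at this step thus has a component contained in $M$, but none true in $M$. Its body is $\mathfrak i$ in the model $M$, so its head and the negation of its head belong to $M$. Hence $J\subseteq M$ is preserved, and $\mathcal I^S\subseteq M$. The last assertion follows from Theorem 11. ■

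## 6. Layered Architecture

In extended 4QL, relations are grouped into modules, and a rule may inspect truth values in lower modules. Only the levels of the modules matter here. We evaluate programs level by level, as in [MS10, Sza19].

DEFINITION 14. — *A* test *is an expression $\ell$ IN $T$ with $T\subseteq\{\mathfrak t,\mathfrak f,\mathfrak i,\mathfrak u\}$. It is $\mathfrak t$ if the value of $\ell$ lies in $T$, and $\mathfrak f$ otherwise. A* layered program *is a finite set of rules, at most one for each head, whose components may also contain tests. Each relation has a level in $\omega$, shared by all its literals, and in every rule:*

- *ordinary body literals have level at most that of the head*
- *tested literals have level strictly below that of the head.*

Put $S_{-1}=\emptyset$. Obtain $S_j$ from $S_{j-1}$ by adding the rules with heads of level $j$, with their tests evaluated in $\mathcal M(S_{j-1})$. That is, erase the true tests, then the components containing a false test, then the rules left without components. The *meaning* of the program is $\mathcal M(S_r)$, where $r$ is the highest level. By the next lemma, each test has in this model the value that was used for it.

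LEMMA 15. — *If $L$ is the set of literals of level below $j$, then $\mathcal M(S_j)\cap L=\mathcal M(S_{j-1})$.*

PROOF — We have $L=\neg L$. The rules of $S_j$ with heads in $L$ are those of $S_{j-1}$, and they mention only literals of $L$. So $C_{S_j}(X)\cap L=C_{S_{j-1}}(X\cap L)$ for all $X$. The same identity follows for $D$, by induction on its stages, and hence for $F$. Induction on the stages $M_k$ finishes the proof. ■

## 7. Complexity Issues

A database is a finite set of facts over input relations, which occur in no head of the program. The answer to a query consists of the tuples for which a designated relation is true in the meaning of the program together with the database. An ordinary relational database is given by its positive facts. It is *ordered* if one of its relations is a linear order on its domain.

### 7.1. *Expressing Stratified Datalog*$^\neg$

We shorten the translation of [MS10] by testing directly for the value $\mathfrak u$.

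LEMMA 16. — *On ordered databases, every stratified* DATALOG$^\neg$ *query is expressed by a layered program.*

PROOF — Equality is definable from the order, so we may assume that all rules for a relation have the same head. Join them by $\vee$. Give the input relations level $0$ and the relations of stratum $j\geq1$ level $j$. Replace each negated body atom $\neg a$ by the test $a$ IN $\{\mathfrak u\}$.

No negative literal occurs in any $S_j$. The least fixpoint $\mathcal I_0$ of its operator $C$ therefore satisfies $D(\mathcal I_0)=\mathcal I_0$ and is closed. Every closed set contains $\mathcal I_0$, so $\mathcal M(S_j)=\mathcal I_0$. Since the heads added at level $j$ do not occur in $S_{j-1}$, this is the closure of $\mathcal M(S_{j-1})$ under the added rules. In those rules, $a$ IN $\{\mathfrak u\}$ was evaluated as true exactly when $a\notin\mathcal M(S_{j-1})$. By induction on $j$, this is the usual evaluation of stratum $j$. ■

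### 7.2. *Complexity of Layered 4QL*

THEOREM 17. — *Layered 4QL, interpreted by least well-supported models, has* PTIME *data complexity. On ordered databases it expresses exactly the* PTIME *queries.*

PROOF — For a fixed program, the ground rules can be constructed in time polynomial in the database. The algorithm of Theorem 11 is then run once for each level, which gives the upper bound. On ordered databases, stratified DATALOG$^\neg$ expresses every PTIME query [AHV96, Theorem 15.4.8], so Lemma 16 gives the converse. ■

## 8. Conclusions

Under the definition of [MS10], a finite set of ground 4QL rules may have several well-supported models, but it always has a least one. That model is the least fixpoint of

$$F(X)=C(X)\cup\neg\big(X-D(X)\big).$$

The iteration of $F$ serves both as the algorithm and as the source of the supporting order. It agrees with the original algorithm wherever that algorithm is correct, and it yields the original conclusions on data complexity and on expressive power over ordered databases.

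## References

[ADP95] J. J. Alferes, C. V. Damásio, L. M. Pereira. A logic programming system for nonmonotonic reasoning. *Journal of Automated Reasoning* 14:93–147, 1995.

[AHV96] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley.

[DDS18] F. L. De Angelis, G. Di Marzo Serugendo, A. Szałas. Paraconsistent rule-based reasoning with graded truth values. *Journal of Applied Logics* 5(1):185–220, 2018. Proofs in technical report unige:94264, University of Geneva, 2017.

[DG84] W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming* 1(3):267–284, 1984.

[Fag94] F. Fages. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1:51–60, 1994.

[GL88] M. Gelfond, V. Lifschitz. The stable model semantics for logic programming. *Proc. ICLP/SLP*, 1070–1080, 1988.

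[MS10] J. Małuszyński, A. Szałas. Logical foundations and complexity of 4QL, a query language with unrestricted negation. arXiv:1011.5105, 2010. Published in *Journal of Applied Non-Classical Logics* 21(2):211–232, 2011.

[MS11] J. Małuszyński, A. Szałas. Living with inconsistency and taming nonmonotonicity. *Datalog Reloaded*, 384–398, Springer, 2011.

[MS13] J. Małuszyński, A. Szałas. Partiality and inconsistency in agents' belief bases. *Proc. KES-AMSTA*, 3–17, 2013.

[Sza19] A. Szałas. A paraconsistent ASP-like language with tractable model generation. arXiv:1912.09715, 2019.

[vEK76] M. H. van Emden, R. A. Kowalski. The semantics of predicate logic as a programming language. *Journal of the ACM* 23(4):733–742, 1976.

[VG93] A. Van Gelder. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47(1):185–221, 1993.

[VRS91] A. Van Gelder, K. A. Ross, J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38(3):620–650, 1991.
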